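# The Natural Rootfinding Procedure with Exponential Kriging Converges at an Anomalous Rate

Claude

*Autonomous unpublished manuscript*

Keywords: natural rootfinding procedure, cluster point property, Kriging, Robbins-Monro algorithm, convergence rate

## ABSTRACT

Let $f$ be an unknown function on an interval, observed through a noisy simulation, with a simple root $x^*$. The natural rootfinding procedure of Simon (1998) runs each simulation at a root of an estimator fitted to all earlier output. Simon tested it with Kriging under the covariance $e^{-|x-y|}$. He conjectured that Kriging has the "cluster point property", which ensures convergence, and that natural procedures beat the rate $n^{-2/5}$ of kernel regression on a random design. For his estimator, in one dimension, we prove the first conjecture and disprove the second. There is a $\delta>0$ such that, almost surely, all but a vanishing fraction of the first $n$ iterates lie at a distance between $n^{-2/5+\delta}$ and $n^{-1/3-\delta}$ from $x^*$. The procedure is therefore polynomially slower than both Robbins-Monro and nonadaptive sampling. This holds for every Lipschitz $f$ with a single simple root, every rule for choosing among roots, and every covariance with the same high frequency behavior, even when the Kriging trend contains $f$ exactly.

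## 1 Introduction

Let $f$ be an unknown function on an interval $B$, and suppose that a simulation at $X_n\in B$ returns a noisy value $Y_n$ of $f(X_n)$. An obvious way to look for the root $x^*$ is to fit an estimator $H_n$ to the data and run the next simulation at a root of $H_n$. Simon (1998) called this the natural rootfinding procedure, and proved that it converges when $\{H_n\}$ has a local consistency property, the cluster point property. He left open whether Kriging estimators, which he recommended and used, have that property, and how fast the procedure converges.

There are two benchmarks for the rate. The first is $n^{-1/2}$, attained by suitable versions of the algorithm of Robbins and Monro (1951); see Lai and Robbins (1979) and Polyak and Juditsky (1992). Bisection methods attain or nearly attain it too (Frazier, Henderson and Waeber (2019), Yu, Banerjee and Ritov (2025)). The second is $n^{-2/5}$, the rate of kernel regression for smooth $f$ when the $X_n$ are i.i.d. Simon conjectured that a natural procedure has a strictly better order than the second benchmark, and his experiments suggested that it competes with the first.

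We show that the procedure he tested converges, but reaches neither benchmark. For some $\delta>0$, almost surely for all large $n$,
$$n^{-2/5+\delta}\le |X_i-x^*|\le n^{-1/3-\delta}\quad\text{for all but } n^{1-\delta}\text{ of the indices } i\le n. \tag{1.1}$$
This is a statement about each fixed problem, including his test problem $f(x)=cx$ with normal noise. We do not determine the exact exponent.

A heuristic explains the two numbers. At distance $w$ from $x^*$, noise creates false roots. Each has width about $w^2$ and takes about $w^{-2}$ runs to remove. At most $w^{-1}$ of them fit, which gives $w^{-3}$ runs. Removing one changes $H_n(x^*)$ by at most about $w$, while $H_n(x^*)$ has size $w^{1/2}$, so at least $w^{-5/2}$ runs are needed. Neither count is sharp. The procedure jumps over most locations, and old data shield $x^*$ from most corrections.

Gaussian process models have been used for rootfinding by Joseph, Tian and Wu (2007) and by Jeon and Shashaani (2026). Lai and Robbins (1982) showed that a greedy rule based on linear least squares can fail to converge to the root. Wang and Zhang (2023) give worst case lower bounds for an optimistic Gaussian process algorithm in optimization. We know of no earlier lower bound like (1.1). We borrow three ideas. Posterior expectations are martingales when $f$ is drawn from the prior, as exploited by Bect, Bachoc and Ginsbourger (2019); here they are approximate martingales for fixed $f$. The approximation is Lindeberg's replacement argument. The last step of the lower bound is in the spirit of Pemantle's (1990) nonconvergence to unstable points.

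Section 2 sets up the model. Section 3 proves the cluster point property and the two halves of (1.1). Section 4 discusses what remains open.

## 2 A Framework for Kriging Based Rootfinding on the Line

Let $B$ be a compact interval. We use the following conditions.

**(A1)** $f$ is Lipschitz, changes sign at an interior point $x^*$, and satisfies $|f(x)|\ge c|x-x^*|$ on $B$ for some $c>0$.

**(A2)** $X_n$ is $\mathcal F_{n-1}$ measurable, and $Y_n=f(X_n)+\varepsilon_n$ with $\varepsilon_n=\sigma(X_n)\chi_n$. The $\chi_n$ are identically distributed and sub-Gaussian, with mean 0 and variance 1. Each $\chi_n$ is $\mathcal F_n$ measurable and independent of $\mathcal F_{n-1}$. The function $\sigma$ is Lipschitz, and $\sigma(x^*)>0$.

**(A3)** $H_n$ is the universal Kriging predictor with a fixed noise variance $\lambda>0$, a fixed vector $\phi$ of $C^2$ trend functions (possibly empty), and a fixed stationary covariance $\rho$. The spectral density $\hat\rho$ is positive and continuous, and $\hat\rho(\omega)=c\,\omega^{-2}+O(\omega^{-4})$ as $|\omega|\to\infty$ for some $c>0$. The first $n_0\ge0$ design points are nonrandom and give the trend full rank.

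**Remark 1** *Condition (A3) holds for $e^{-|x-y|}$. It also holds for the sum of a Gaussian covariance, or a Matérn covariance of order at least $3/2$, and any positive multiple of an exponential covariance.*

**Definition 1** *In the natural rootfinding procedure, for $n>n_0$, $X_n$ is any measurably chosen root of $H_{n-1}$ in $B$, and we call $n$ assigned. If there is no root, $X_n$ is guessed: it is a fresh draw from a fixed positive density on $B$.*

We may translate and rescale $x$, rescale $Y$, and divide $\rho$ and $\lambda$ by a common constant. So we assume that $x^*=0$, $\sigma(0)=\lambda=1$, and $1/\hat\rho(\omega)-\omega^2$ is bounded. The letters $c,C$ denote positive constants that may depend on the problem.

We work mostly with a reference estimator. Let $G_n$ be the reproducing kernel of the Sobolev space $H^1(\Re)$ under the inner product
$$\mathcal E_n(\psi,\xi)=\int(\psi'\xi'+\psi\xi)+\sum_{i\le n}\psi(X_i)\xi(X_i).$$
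Then $h_n(x)=\sum_{i\le n}G_n(x,X_i)Y_i$ is the zero-mean Kriging predictor for the covariance $G_0(x,y)=\frac12e^{-|x-y|}$, and $G_n$ is its posterior covariance. Define
$$V_n(x)=G_n(x,x),\qquad p_n=1/V_n,\qquad z_n=p_n^{1/2}h_n,$$
$$W_n(x,y)=p_n(x)G_n(x,y),\qquad c_n(x,y)=(p_n(x)p_n(y))^{1/2}G_n(x,y),$$
$$S_n=V_{n-1}(X_n),\quad R_n=h_{n-1}(X_n),\quad \kappa_n(x)=G_n(x,X_n),\quad b_n=p_n^{1/2}\kappa_n .$$
Note that $G_n$ and $R_n$ are $\mathcal F_{n-1}$ measurable.

The kernel $G_n$ is the Green's function of
$$u''=u+\sum_{i\le n}u(X_i)\delta_{X_i}. \tag{2.1}$$
Thus $G_n(x,y)=u(x)v(y)$ for $x\le y$, where $u$ and $v$ are the positive convex solutions vanishing at $-\infty$ and $+\infty$ respectively, with $u'v-uv'=1$. Put $q_n(x)=u'(x-)/u(x)$ and $\bar q_n(x)=-v'(x+)/v(x)$. Let
$$a_n(x)=\sum_{i\le n,\,X_i<x}W_n(x,X_i)Y_i,$$
and let $\bar a_n(x)$ be the same sum over $X_i>x$. Off the design points, direct calculation gives
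$$p_n=q_n+\bar q_n,\quad (\log p_n)'=\bar q_n-q_n,\quad p_nh_n=a_n+\bar a_n,\quad h_n'=q_nh_n-a_n. \tag{2.2}$$

**Lemma 1** *The following statements and their mirror images hold for every design.*

*(a) $G_n(x,\cdot)$ is unimodal with its peak at $x$. It and $V_n$ are 1-Lipschitz, and $\sum_iG_n(x,X_i)\le1$.*

*(b) $W_n(x,y)\le\min(e^{-|x-y|},V_n(y)/|x-y|)$, and $W_n$ is nonincreasing in $n$. If $y$ lies between $x$ and $y'$, then $W_n(x,y')=W_n(x,y)W_n(y,y')$.*

*(c) $q_n\ge1$, $\ \sum_{X_i<x-s}W_n(x,X_i)\le\min(q_n(x),1/s)$ for $s\ge0$, and $\sum_{X_i<x}(x-X_i)W_n(x,X_i)\le1$.*

*(d) If $y$ lies between $x$ and $X_n$, then $b_n(x)=c_n(x,y)b_n(y)$. For an interval $J$ and $0<s\le1$, we have $\int_Jc_n(x,y)p_n(x)^s\,dx\le4|J|^{1-s}$.*

*(e) If $j$ design points lie within $r$ of $x$, then $V_n(x)\le r+1/j$. Hence an interval of length $t/2$ receives at most $3/t$ points $X_i$ with $S_i>t$.*

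*(f) $p_0=2$, $\ 0\le p_n-p_{n-1}\le1$, $\ b_n^2\le V_n(X_n)=S_n/(1+S_n)$, and*
$$h_n=h_{n-1}+\kappa_n(Y_n-R_n),\quad V_{n-1}-V_n=(1+S_n)\kappa_n^2,\quad (1+S_n)b_n^2=\frac{p_n-p_{n-1}}{p_{n-1}}, \tag{2.3}$$
$$a_n-a_{n-1}=1_{\{X_n<x\}}\big[W_n(x,X_n)(Y_n-R_n)+(p_n-p_{n-1})h_{n-1}\big]. \tag{2.4}$$

**Proof:** The positive numbers $u'v$ and $-uv'$ sum to one, which gives the Lipschitz bounds. Integrating the equation for $G_n(x,\cdot)$ gives $\sum_iG_n(x,X_i)+\int G_n(x,\cdot)=1$. This proves (a).

For $y<x$ we have $W_n(x,y)=u(y)/u(x)=\exp(-\int_y^xq_n)$. The function $q_n$ solves $q'=1-q^2+\sum\delta_{X_i}$ and equals 1 far to the left. So $q_n(x)$ is at least 1, increases with $n$, and depends only on the points left of $x$. The solution $v(y)u-u(y)v$ of (2.1) vanishes at $y$ with slope 1 and is convex to the right of $y$. Hence $v(y)u(x)\ge x-y$, and (b) follows. For (c), integrate $u''(y)$ and $(x-y)u''(y)$ and use convexity. For (d), note that $c_n(x,y)=\exp(-\frac12|\int_x^yp_n|)$. Thus $\int c_n^{1/s}p_n\le4s$, and Hölder's inequality applies.

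Next, $p_n(x)$ is the minimum of $\mathcal E_n(\psi,\psi)$ subject to $\psi(x)=1$, attained at $W_n(x,\cdot)$. In (e), every $\psi$ satisfies $|\psi(x)|\le j^{-1/2}(\sum\psi(X_i)^2)^{1/2}+r^{1/2}\|\psi'\|_2$, and Cauchy-Schwarz gives the bound. Testing with $W_{n-1}(x,\cdot)$ gives $p_n\le p_{n-1}+1$. The rest of (f), up to (2.3), is the usual rank one update. Finally, a point $X_n\ge x$ leaves $a_n(x)$ unchanged, and a point $X_n<x$ leaves $(p_nh_n-a_n)(x)$ unchanged. This gives (2.4). □

## 3 Main Results

### 3.1 The Cluster Point Property

The standard confidence bounds for adaptive designs contain an information gain factor (Chowdhury and Gopalan (2017)), which can be a power of $n$ for our covariance. Unimodality lets us avoid it.

**Lemma 2** *Assume (A2). For each nonrandom Borel set $A\subset B$ there is a random variable $K_A$, with $P(K_A>t)\le Ce^{-ct^2}$ uniformly in $A$, such that for all $n$ and $x\in B$,*
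$$\Big|\sum_{i\le n,\,X_i\in A}G_n(x,X_i)\varepsilon_i\Big|\le K_A\,(V_n(x)\log p_n(x))^{1/2}.$$

**Proof:** Put $\varepsilon_i'=\varepsilon_i1_{\{X_i\in A\}}$. Call a closed interval with endpoints in $4^{-j}\mathbb Z$ a $j$-interval. These have at most $C16^j$ distinct intersections with $B$. Let $K$ be the least number such that $|\sum_{i\le n,X_i\in J}\varepsilon_i'|\le K(j2^j)^{1/2}$ whenever $j\ge1$ and $J$ is a $j$-interval containing at most $2^{j+1}$ of $X_1,\ldots,X_n$. The exponential maximal inequality gives $P(K>t)\le\sum_jC16^je^{-ct^2j}$.

Fix $n$ and $x$, and write $g=G_n(x,\cdot)$. Our sum equals $\int_0^{V_n(x)}\sum_{g(X_i)>t}\varepsilon_i'\,dt$. For $2^{-j}\le t<2^{1-j}$, the set $\{g>t\}$ is an interval holding at most $2^j$ points. Replace it by the largest $j$-interval inside it, which may be empty. Since $g$ is 1-Lipschitz, a given point is lost for a set of such $t$ of measure at most $4^{-j}$.

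The set $\{g>2^{-j}\}$ lies in a $j$-interval on which $g\ge2^{-j-1}$. So each of its points has $|\varepsilon_i'|\le2K(j2^j)^{1/2}$. This range of $t$ therefore contributes at most $3K(j2^{-j})^{1/2}$. Now sum over the $j$ with $2^{-j}<V_n(x)$. □

From now on $K=1+K_B$.

**Lemma 3** *Assume (A2) and (A3), and let $f$ be bounded. Then $|H_n-h_n|\le CKV_n$ on $B$ for $n\ge n_0$.*

**Proof:** Extend $\phi$ to be $C^2$ with compact support. By Kimeldorf and Wahba (1971), $H_n=\xi+\beta\cdot\phi$, where $(\xi,\beta)$ minimizes $\sum_i(Y_i-H_n(X_i))^2+\|\xi\|_\rho^2$ and $\|\cdot\|_\rho$ is the reproducing kernel norm of $\rho$. By (A3) this norm is equivalent to the $H^1$ norm, and $\|\xi\|_\rho^2=\mathcal E_0(\xi,\xi)+\langle Q\xi,\xi\rangle$ with $Q$ bounded on $L^2$.

Subtracting the normal equations for $h_n$ from those for $H_n$ gives, for all $\psi\in H^1$ and all vectors $\alpha$,
$$\mathcal E_0(\xi-h_n,\psi)+\langle Q\xi,\psi\rangle+\sum_i\big[(H_n-h_n)(\psi+\alpha\cdot\phi)\big](X_i)=\langle h_n,\alpha\cdot(\phi-\phi'')\rangle .$$
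Take $\psi=\xi-h_n$ and $\alpha=\beta$. The rank condition gives $\|\psi\|_{H^1}^2+|\beta|^2\le C\|h_n\|_2(\|\psi\|_2+|\beta|)$. Hence $\|\xi\|_2+|\beta|\le C\|h_n\|_2$.

Next take $\psi=G_n(x,\cdot)$ and $\alpha=0$. This gives $H_n(x)-h_n(x)=\langle\beta\cdot(\phi-\phi'')-Q\xi,\psi\rangle$, and $\|\psi\|_2\le V_n(x)$ by Lemma 1(b). Finally $\|h_n\|_2\le CK$, because $|h_n|\le CK$ on $B$ and $h_n$ decays exponentially outside $B$. □

**Theorem 1** *Assume (A2) and (A3). For every continuous $f$ and every adaptive design, $\{H_n\}$ has the cluster point property: almost surely, at every cluster point $x$ of $\{X_n\}$,*
$$\lim_{r\to0}\limsup_n\sup_{y\in B,\,|y-x|<r}|H_n(y)-f(y)|=0 .$$
*If $f$ is Lipschitz, then on $B$,*
$$|h_n-f|,\ |H_n-f|\le CK(V_n\log p_n)^{1/2}. \tag{3.1}$$

**Proof:** Extend a Lipschitz $f$ to an element of $H^1$. Then
$$\Big|f(x)-\sum_iG_n(x,X_i)f(X_i)\Big|=|\mathcal E_0(f,G_n(x,\cdot))|\le CV_n(x)^{1/2},$$
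and (3.1) follows from Lemmas 2 and 3. A continuous $f$ is within any $\epsilon$ of a Lipschitz function. By Lemma 1(a), (3.1) then holds with an extra term $2\epsilon$ and with $C$ depending on $\epsilon$. By Lemma 1(e), $V_n\le2r+o(1)$ within $r$ of a cluster point. □

In the rest of the paper, (A1)-(A3) hold and $\{X_n\}$ is the natural procedure.

**Corollary 1.1** *Almost surely there are finitely many guesses, and $\#\{i:|X_i|>r\}=O(r^{-3}\log^2(1/r))$ as $r\to0$. In particular $X_n\to x^*$.*

**Proof:** Fix intervals $B^\pm$ on which $\pm f\ge c$. By Lemma 1(e), once $B^\pm$ holds $j$ points, $V_n\le Cj^{-1/2}$ somewhere in it. So by (3.1), $H_n$ changes sign once both intervals hold $CK^8$ points. Each guess falls in each interval with a fixed positive probability, so the guesses stop.

For assigned $i$, (3.1) gives $X_i^2\le CK^2S_i\log(1/S_i)$. Lemma 1(e) therefore bounds the number of points with $r<|X_i|\le2r$ by $O(r^{-3}\log^2(1/r))$. Sum over dyadic shells. □

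### 3.2 Martingale Estimates Near the Root

Let $n$ be large, and let time indices range up to $n$. An event is *overwhelming* if it fails with probability $O(n^{-D})$ for every $D$. We write $A\prec A'$ if, for some $C$, the event $A\le(\log n)^CA'$ is overwhelming.

For example, $K\prec1$. By the last proof, the number of unassigned indices is also $\prec1$. If a martingale has conditionally sub-Gaussian increments with predictable scales $\Lambda_i$, and $\sum\Lambda_i^2\prec s^2$ for a nonrandom $s$, then the martingale is $\prec s$ in absolute value.

Put $f_i=f(X_i)$ and $e_i=|R_i|+S_i+S_i^{1/2}|f_i|$. Always $e_i\le CK$. For assigned $i$, Lemma 3 and (3.1) give $X_i^2\prec S_i$ and $e_i\prec S_i$.

**Lemma 4** *Uniformly in $i\le n$, $x\in B$ and $w>0$,*
$$|f(x)|+|h_i(x)|\prec V_i(x)^{1/2}, \tag{3.2}$$
$$\sum_i(e_i^2+S_i^{1/2}e_i)\prec1,\qquad\sum_{|X_i|\le w}\min(w,S_i)\,e_i\prec w. \tag{3.3}$$

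**Proof:** Let $x\ne0$ and $s=x^2(\log n)^{-C}$, with $C$ so large that every assigned $X_j$ within $s$ of $x$ has $V_j(X_j)\ge2s$. Let $j\le n$ be the last such index, or 0 if there is none. Then $V_j(x)\ge s$. The test function $\min(W_j(x,\cdot),(1-|\cdot-x|/s)^+)$ shows that $p_n(x)$ is at most $3/s$ plus the number of unassigned indices. So $x^2\prec V_n(x)$, and (3.1) gives (3.2).

Since $S_i\ge1/(n+1)$, the $S_i$ fall in $O(\log n)$ dyadic ranges $(t,2t]$. By Lemma 1(e), each range contains $\prec t^{-3/2}$ assigned indices. It also contains at most $C(w/t+1)/t$ indices with $|X_i|\le w$. This gives (3.3). □

The next lemma limits the influence of distant simulations. By (2.3), $\sum_ib_i(y)^2\le C\log n$ for every $y$.

**Lemma 5** *For nonrandom $y\le0$ in $B$, $\ \sum_{X_i<y}b_i(y)(|f_i|+e_i)\prec1$. The mirror image holds for $y\ge0$.*

**Proof:** Evaluate all functions at $y$. Cauchy-Schwarz and (3.3) give $\sum b_ie_i\prec1$. By (2.4),
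$$\sum_{X_i<y}b_if_i=\sum_i\frac{a_i-a_{i-1}}{p_i^{1/2}}-\sum_{X_i<y}\Big[\frac{p_i-p_{i-1}}{p_i^{1/2}}h_{i-1}+b_i\varepsilon_i-b_iR_i\Big].$$
Lemma 1(c), Lemma 2 and (3.2) give $|a_i|\prec p_i^{1/2}$. After summation by parts, the terms in $a$ and $h$ are $\prec1+\sum(p_i-p_{i-1})/p_{i-1}\prec1$. The martingale term is $\prec1$ as well. Finally, all the $f_i$ on the left have the same sign. □

**Lemma 6** *Let $\Psi$ be an $\mathcal F_{i-1}$ measurable function with $|\Psi^{(j)}|\le\ell S_i^{(j-1)/2}$ for $j=1,2,3$. Let $N$ be standard normal. Then*
$$E(\Psi(Y_i-R_i)\mid\mathcal F_{i-1})=E_N\Psi(\sqrt{1+S_i}\,N)+\Psi'(0)f_i+O(\ell e_i).$$

**Proof:** Dropping $R_i$ costs at most $\ell|R_i|$. Now expand $\Psi$ to second order at 0. The two means differ by $f_i$. The second moments differ by $O(|f_i|+S_i)$, since $|\sigma(X_i)-1|\le C|f_i|$. The third absolute moments are bounded. □

Our main application is to
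$$Z_i^\theta(x)=(V_i(x)+\theta)^{-1/2}\exp\Big(-\frac{h_i(x)^2}{2(V_i(x)+\theta)}\Big),\qquad\theta\ge0 .$$
As a function of $Y_i-R_i$, it satisfies the hypothesis with $\ell=C\kappa_i/(V_i+\theta)\le CW_i(x,X_i)$. By (2.3), its Gaussian average is exactly $Z_{i-1}^\theta$. Thus
$$\big|E(Z_i^\theta\mid\mathcal F_{i-1})-Z_{i-1}^\theta\big|\le\frac{C\kappa_i}{V_i+\theta}\Big(\min(1,p_i^{1/2}|h_{i-1}|)\,|f_i|+e_i\Big). \tag{3.4}$$

**Lemma 7** *Let $n^{-1/2}\le w\le n^{-1/4}$ be nonrandom, $I=[-w,w]$ and $\tau(w)=\sum_{X_i\in I}S_i$. Then $\tau(w)\prec nw^2+(nw)^{1/3}$. If $w\ge n^{-2/5}$, then for $0<t\le w$,*
$$\tau(w)\prec nw^2,\qquad\int_Ip_n^{1/2}\prec nw^3,\qquad\sum_{X_i\in I,\,S_i>t}S_i\prec t^{-1/2}nw^3 .$$

**Proof:** Let $\Lambda_i=\int_IW_i(x,X_i)\,dx$. If $X_i\in I$, Lemma 1(b) gives $\Lambda_i\le C\min(w,S_i)\log n$. Otherwise Lemma 1(d) gives $\Lambda_i\le Cw^{1/2}b_i(y)$, where $y$ is the endpoint of $I$ nearer to $X_i$. By Lemmas 4 and 5,
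$$\sum\Lambda_i^2\prec w,\qquad\sum\Lambda_i(|f_i|+e_i)\prec\mu\equiv w^{1/2}+w\tau(w).$$
Given $\mathcal F_{i-1}$, the integral $\int_IZ_i^\theta$ is a $C\Lambda_i$-Lipschitz function of $\chi_i$. So (3.4) and the martingale bound give $\int_IZ_n^\theta\prec\mu$, simultaneously for all dyadic $\theta\in[n^{-2},n]$. At each $x$, choose $\theta$ comparable to $h_n^2+V_n$. Then (3.2) gives $p_n^{1/2}\prec Z_n^\theta$. Summing over $\theta$ yields $\int_Ip_n^{1/2}\prec\mu$.

For $t=w2^{-j}$, cut $I$ into cells of length $t/2$. A cell containing an $X_i$ with $S_i\le2t$ has $V_n\le3t$ throughout. By Lemma 1(e),
$$\#\{i:X_i\in I,\ t<S_i\le2t\}\le6t^{-2}\,|\{x\in I:V_n(x)\le3t\}|. \tag{3.5}$$
The measure on the right is $\prec t^{1/2}\mu$. The indices with $S_i>w$ contribute $O(\log n)$ to $\tau(w)$. Hence $\sum_{X_i\in I,S_i>t}S_i\prec t^{-1/2}\mu$, uniformly in $t\le w$, and so
$$\tau(w)\le nt+(\log n)^Ct^{-1/2}\big(w^{1/2}+w\tau(w)\big).$$
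Take $t=\max(4w^2(\log n)^{2C},w^{1/3}n^{-2/3})$ and absorb the last term into the left side. For $w\ge n^{-2/5}$, the resulting bound gives $\mu\prec nw^3$. □

### 3.3 Averaging the Noise over Scales

To pass strictly beyond the exponents $2/5$ and $1/3$, we need a noise bound without logarithms. Such a bound holds on average over scales.

Fix $x>0$ in $B$. For $k\ge1$ let $t_k=\min\{i\ge0:p_i(x)\ge2^k\}$, and call $\{i:t_k\le i<t_{k+1}\}$ the $k$th *epoch* at $x$. Call weights $g_k\ge0$ *admissible* if $g_k$ is determined before the noise of epoch $k$ is drawn, $g_k=0$ when $t_k>n$, and $g_{k+1}\le2^{5/8}g_k$. All our uses are integrated over $x$, so we ignore the case that $x$ is a design point.

**Lemma 8** *There are random variables $\xi_k\ge1$ such that $E\sum g_k\xi_k^8\le CE\sum g_k$ for all admissible weights, and such that the following holds with $\zeta_k=\xi_k+2^{k/2}|f(x)|$. For $i$ in epoch $k$,*
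$$|z_i|\le C\zeta_k,\qquad p_i^{-1/2}|a_i|\le C\zeta_k(q_i/p_i)^{3/8}. \tag{3.6}$$
*Also, with both sums over the $i\le n$ in epoch $k$,*
$$\sum_{X_i>x}W_i(x,X_i)|f_i|\le C2^{k/2}\zeta_k+\sum W_i(x,X_i)e_i. \tag{3.7}$$

**Proof:** Let $i<t_{k+1}$ and $W(s)=W_i(x,x-s)$. This function is convex and decreasing, with $|W'(s)|\le\min(2^{k+1},1/s)$. We bound the noise that an epoch $j\le k$ contributes to $a_i$.

Split the distances $s$ into $A_0=(0,2^{-j}]$ and $A_l=(2^{l-1-j},2^{l-j}]$ for $l\ge1$. Fix $l$ and put $\nu=2^{j-l}$. By Lemma 1(a)-(c), the points of epoch $j$ whose distance lies in $A_l$ have total $W$-weight at most $\min(q_i,2\nu)$.

For $s\in A_l$, let $N_i(s)$ count those of these points that have arrived by time $i$ and have distance at most $s$. Let $M_i(s)$ be the sum of their noises. Put
$$M^*(s)=\sup_i\frac{|M_i(s)|}{\nu^{1/2}\max\{(N_i(s)/\nu)^{3/8},(N_i(s)/\nu)^{5/8}\}},$$
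with $0/0=0$. For $h\in\mathbb Z$, the martingale maximal inequality shows that the times with $2^{h-1}<N_i(s)/\nu\le2^h$ contribute at most $C2^{-|h|}$ to the eighth moment. So $E\,M^*(s)^8\le C$, conditionally on the past at the start of epoch $j$.

Since $N_i(s)W(s)\le\min(q_i,2\nu)$, we have
$$|M_i(s)|\le CM^*(s)\,\nu^{1/8}q_i^{3/8}W(s)^{-5/8}.$$
The weighted noise from $A_l$ equals $W(1/\nu)M_i(1/\nu)+\int_{A_l}|W'|M_i$. By Hölder's inequality and $\int|W'|W^{-5/7}\le7/2$, its absolute value is at most
$$C\nu^{1/8}q_i^{3/8}\Big[M^*(1/\nu)+\Big(\int_{A_l}\min(2^{k+1},1/s)M^*(s)^8ds\Big)^{1/8}\Big].$$
Summing over $l$, epoch $j$ contributes at most $2^{j/8}q_i^{3/8}\xi_{jk}$, where $\xi_{jk}$ has conditional eighth moment at most $C(1+k-j)$.

Enlarge $\xi_{jk}$ so that it covers $\bar a_i$ too. Enlarge $\xi_{kk}$ so that $2^{k/2}\xi_{kk}$ bounds the partial sums of $1_{\{X_i>x\}}W_i(x,X_i)\varepsilon_i$ in epoch $k$. The moment bound survives, because (2.3) gives $\sum W_i(x,X_i)^2\le C2^k$ over that epoch.

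Set $\xi_k=1+\sum_{j\le k}2^{-(k-j)/8}\xi_{jk}$. Then $\xi_k^8\le C+C\sum_j2^{-3(k-j)/4}\xi_{jk}^8$. Using $g_k\le2^{5(k-j)/8}g_j$ and conditioning at the start of epoch $j$ proves the moment inequality.

By Lemma 1(c), the signal in $a_i$ is at most $q_i|f(x)|+C$. Hence $|a_i|\le C\zeta_k2^{k/8}q_i^{3/8}$ for all $i<t_{k+1}$, and likewise for $\bar a_i$. With (2.2) this gives (3.6). For (3.7), sum the mirror image of (2.4) over the epoch, and use that $f$ has one sign to the right of $x$. □

### 3.4 A Lower Bound on the Error

We first show that most simulations are shielded from the root by the data between. Fix $0<\eta\le1/8$ and $n^{-2/5}\le w\le n^{-1/4}$. For $x\in J=(0,w]$ define
$$m(p)=\max\big(1,\min((wp)^\eta,(w^2p)^{-\eta})\big),\qquad\Omega_i(x)=\frac1w\int_0^xW_i(x,y)^{5/4}dy .$$
The weight $m$ rewards the intermediate scales $w^{-1}<p<w^{-2}$, and $\Omega_i$ is small at shielded points. We have $0\le\Omega_i\le\Omega_{i-1}\le1$ and $\Omega_i'=1/w-\frac54q_i\Omega_i$. Write $m_i=m(p_i)$ and
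$$\pi_i(x)=m_i(x)\Omega_i(x)W_i(x,X_i),\qquad\Pi[F]=\sum_{|X_i|\le w}|f_i|\int_JF_i(x)\pi_i(x)\,dx .$$
Let $\Pi^-$ and $\Pi^+$ be the parts of $\Pi$ coming from $x<X_i$ and $x>X_i$.

**Lemma 9** *If $\eta$ is small enough, then $E\,\Pi[1]\le(\log n)^Cnw^3$.*

**Proof:** Below, Err denotes a nonrandom term $(\log n)^Cnw^3$. Inequalities between random quantities that contain it hold on overwhelming events. Constants outside Err do not depend on $\eta$.

The weights $g_k=2^{k/2}m(2^k)\Omega_{t_k}1_{\{t_k\le n\}}$ are admissible. Put
$$\mathcal A=\int_J\sum_kg_k,\qquad\Gamma=\int_J\sum_kg_k\zeta_k^8 .$$
If $2^k\le w^{-2}$, then $\zeta_k\le C\xi_k$. For larger $k$ with $t_k\le n$, we have $g_k\le2^{k/2}$, and $2^{k/2}|f|\prec1$ by (3.2). So Lemmas 7 and 8 give
$$E\Gamma\le CE\mathcal A+\mathrm{Err}. \tag{3.8}$$

Let $\Lambda_i^m=\int_Jm_iW_i(x,X_i)\,dx$. It is at most $w^{-\eta/2}\Lambda_i$. For $|X_i|>w$ it is also at most $Cw^{1/2}b_i(\pm w)$, by Lemma 1(d) and $m(p)\le1+(wp)^\eta$. Lemmas 4 and 5 give
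$$\sum_ie_i\Lambda_i^m+\sum_{|X_i|>w}|f_i|\Lambda_i^m\le\mathrm{Err}. \tag{3.9}$$

*Step 1.* Let $r_k=2^{-k/2}\sum W_i(x,X_i)e_i$, summed over epoch $k$. By Cauchy-Schwarz, $r_k\prec1$. In epoch $k$ we have $\pi_i\le C2^{-k/2}g_kW_i(x,X_i)$. Write $\zeta$ for $\zeta_k$ in that epoch. Then (3.7), the inequality $\zeta_k^2r_k\le\zeta_k^3+r_k^3$, and (3.9) give
$$\Pi^-[\zeta^2]\le C\Gamma+\mathrm{Err}. \tag{3.10}$$

*Step 2.* Fix $i$ with $|X_i|\le w$ and drop the subscript. Let $\Theta=m\Omega\kappa$, so that $\pi=p\Theta$. By (2.2), $|(\log m)'|\le\eta p$. Also $\kappa'=q\kappa$ to the left of $X_i$, and $\kappa'=-\bar q\kappa$ to the right. Therefore
$$\Theta'\le(\eta p-q/4)\Theta+m\kappa/w\quad(x<X_i),$$
$$\Theta'\le(\eta-1)p\,\Theta+m\kappa/w\quad(x>X_i).$$
Where $V\le w$ we have $mV\le w$. Elsewhere $m=1$ and $\kappa\le S_i$. So $\int_Jm\kappa/w\le\Lambda_i+S_i$. Integrate over $J$, using $\Theta(0)=0\le\Theta(w)$, then multiply by $|f_i|$ and sum. By Lemma 7 and (3.10),
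$$\Pi^-[q/p]+\Pi^+[1]\le C\eta\,\Pi^-[1]+\mathrm{Err}\le C\eta\Gamma+\mathrm{Err}. \tag{3.11}$$

*Step 3.* For $x<X_i$, the $i$th point changes neither $q$ nor $a$. So (2.2) gives $|h_{i-1}|'\ge q|h_{i-1}|-|a|$. Also $\Theta'\ge-(\eta p+q/4)\Theta$ there. Hence $\Theta_1=\Theta p^{1/2}|h_{i-1}|$ satisfies
$$\Theta_1'\ge(q/4+\bar q/2-\eta p)\Theta_1-\Theta p^{1/2}|a|\ge\tfrac18p\,\Theta_1-\Theta p^{1/2}|a| .$$
Integrate over $(0,X_i)$. The boundary term is at most $w^{-\eta/2}S_i^{1/2}e_i$, which (3.3) controls. Apply (3.6) and the inequality $\zeta(q/p)^{3/8}\le\eta^{3/8}\zeta^2+\eta^{-5/8}q/p$. Then (3.10) and (3.11) give
$$\Pi\big[\min(1,p_i^{1/2}|h_{i-1}|)\big]\le C\eta^{3/8}\Gamma+\mathrm{Err}. \tag{3.12}$$

*Step 4.* Let $Z_i=Z_i^0=p_i^{1/2}e^{-z_i^2/2}$, and set $\Omega_i=0$ for $i>n$. Summation by parts gives
$$\sum_{i=0}^nm_i(\Omega_i-\Omega_{i+1})Z_i=m_0\Omega_0Z_0+\sum_{i=1}^n(m_i-m_{i-1})\Omega_iZ_{i-1}+\sum_{i=1}^nm_i\Omega_i(Z_i-Z_{i-1}). \tag{3.13}$$
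The nonnegative masses $m_ip_i^{1/2}(\Omega_i-\Omega_{i+1})$ add up to at most $Cg_k$ over epoch $k$. Their total is at least $c\sum g_k$, by another summation by parts, because $2^{k/2}m(2^k)$ grows by a factor of at least $2^{3/8}$ per epoch. Discard the epochs with $\zeta_k>L$ and use (3.6). The integral over $J$ of the left side of (3.13) is then at least
$$e^{-CL^2}(c\mathcal A-CL^{-8}\Gamma).$$

On the right side, the first term integrates to at most $2w$, and the second to at most $C\eta\mathcal A$. In the third, $m_i\Omega_i$ is predictable. By (3.4), (3.9) and (3.12), the integral of its compensator is at most $C\eta^{3/8}\Gamma+\mathrm{Err}$.

Take expectations. The exceptional events are negligible, since the quantities bounded on their complements never exceed a fixed power of $n$. With (3.8) we get
$$e^{-CL^2}(c-CL^{-8})\,E\mathcal A\le C\eta^{3/8}E\mathcal A+\mathrm{Err}.$$
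Choose $L$ large and then $\eta$ small. Then $E\mathcal A\le\mathrm{Err}$, and the lemma follows from (3.8), (3.10) and (3.11). □

The next lemma bounds the total correction that the simulations can make at the root.

**Lemma 10** *Let $D_j=\sum_{i\le j}W_i(0,X_i)(|f_i|+e_i)$. For some $\delta>0$, $\ P(D_n>n^{1/5-\delta})=O(n^{-\delta})$.*

**Proof:** Take $\eta$ from Lemma 9, and put $\gamma=\eta/100$, $w=n^{-2/5+\gamma}$ and $r=n^{-2/5-\gamma}$.

If $|X_i|>w$, Lemma 1(b) gives $W_i(0,X_i)\le w^{-1/2}b_i(\pm w)$. By Lemma 5 these indices contribute $\prec n^{1/5-\gamma/2}$. Lemma 1(b) also gives, for every $i$,
$$W_i(0,X_i)|f_i|\le CS_iW_i(X_i,X_i/2)\le CS_i. \tag{3.14}$$
So the indices with $|X_i|\le r$ contribute $\prec1+\tau(r)\prec n^{1/5-\gamma/3}$.

By symmetry it remains to treat $r<X_i\le w$. There $W_i(0,X_i)\le\min(w,S_i)/r$, so the terms $e_i$ contribute $\prec w/r$. For the terms $|f_i|$ we use (3.14) and Lemma 7. The indices with $S_i>w^{3/2}$ contribute $\prec nw^{9/4}\le n^{1/5-\gamma}$. Those with $W_i(X_i,X_i/2)\le n^{-3\gamma}$ contribute $\prec n^{-3\gamma}nw^2=n^{1/5-\gamma}$.

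Consider any remaining index. On $[3X_i/4,X_i]$ we have
$$\Omega_i\ge c(r/w)n^{-15\gamma/4},\qquad\kappa_i\ge cn^{-3\gamma}S_i .$$
By Lemma 1(b), $V_i(3X_i/4)\ge rn^{-3\gamma}/4\ge2w^{3/2}$, whereas $V_i(X_i)\le w^{3/2}$. Since $V_i$ is 1-Lipschitz, there is a subinterval of length at least $w^{3/2}$ on which $w^{3/2}\le V_i\le2w^{3/2}$. On it $m_i\ge w^{-\eta/2}/2$. Hence
$$|f_i|\int_J\pi_i\ge c\,w^{-\eta/2}(r^2/w)\,n^{-7\gamma}S_i .$$
By Lemma 9, the sum of $S_i$ over the remaining indices has expectation at most $(\log n)^Cn^{1/5+13\gamma}w^{\eta/2}\le n^{1/5-2\gamma}$. Markov's inequality gives the result with $\delta=\gamma/4$. □

**Theorem 2** *Under (A1)-(A3) there is a $\delta>0$ such that, almost surely for all large $n$, $V_n(x^*)\ge n^{-2/5+\delta}$, and at most $n^{2/5}$ of $X_1,\ldots,X_n$ lie within $n^{-2/5+\delta}$ of $x^*$.*

**Proof:** Take $\delta$ from Lemma 10. Put $\bar p=n^{2/5-\delta}$, $\theta=n^{-2/5+\delta/2}$ and $U_i=\theta^{1/2}Z_i^\theta(0)\in[0,1]$. Let $T$ be the first $i$ with $p_i(0)\ge\bar p$. Let $T'$ be the last $i\le n$ with $D_i\le n^{1/5-\delta}$. This is a stopping time, because $D_i$ is predictable.

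We have $U_T\le(\theta(\bar p+1))^{1/2}\le2n^{-\delta/4}$. For $i>T$ we have $\kappa_i(0)\le W_i(0,X_i)/\bar p$. So by (3.4), the total drift of $U$ between $T$ and $T'$ is at most $Cn^{1/5-\delta}/(\bar p\,\theta^{1/2})=Cn^{-\delta/4}$. Therefore
$$E(U_{T'};\,T\le T')\le Cn^{-\delta/4}.$$

Suppose that $V_n(0)\le n^{-2/5+\delta/4}$. Then $T\le n$. By Lemma 10 and (3.2), outside an event of probability $O(n^{-\delta})$ we also have $T'=n$ and $h_n(0)^2\le\theta$, so that $U_{T'}\ge1/4$. It follows that
$$P(V_n(0)\le n^{-2/5+\delta/4})=O(n^{-\delta/4}).$$
Apply the Borel-Cantelli lemma along powers of two, and use the monotonicity of $V_n$. The bound on the number of points follows from Lemma 1(e), after decreasing $\delta$. □

**Corollary 2.1** *Almost surely $\sum_{i\le n}(X_i-x^*)^2\ge n^{1/5+\delta}$ for all large $n$. The sequence $n^{2/5}(X_n-x^*)$ is not bounded in probability.*

**Proof:** The first claim is immediate. For every $M$, Theorem 2 and bounded convergence give $n^{-1}\sum_{i\le n}P(i^{2/5}|X_i-x^*|\le M)\to0$. □

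**Remark 2** *By Lemma 1(e), $n$ equally spaced points give $V_n(x^*)\le Cn^{-1/2}$. So the natural procedure ends with a polynomially larger Kriging variance at the root than a uniform grid does, although its design converges to the root.*

### 3.5 An Upper Bound on the Error

**Theorem 3** *Under (A1)-(A3) there is a $\delta>0$ such that, almost surely for all large $n$, at most $n^{1-\delta}$ of $X_1,\ldots,X_n$ are farther than $n^{-1/3-\delta}$ from $x^*$.*

**Proof:** By symmetry we treat the right of the root and assume that $f>0$ there. Let $n^{-1/2}\le w\le n^{-1/4}$ and $x\in J=(0,w]$. Let $\Phi$ be the normal distribution function, and put $U_i=\Phi(z_i(x))^2$.

Apply Lemma 6 to $\Psi(t)=\Phi(p_i^{1/2}h_{i-1}+b_it)^2$, with $\ell=Cb_i$. By (2.3), the Gaussian average of $\Psi^{1/2}$ is $\Phi(z_{i-1})$. Its Gaussian variance is at least $c_Lb_i^2$ when $|z_{i-1}|\le L$. Since $\Psi'(0)\ge0$,
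$$E(U_i-U_{i-1}\mid\mathcal F_{i-1})\ge c_Lb_i^21_{\{|z_{i-1}|\le L\}}-Cb_i\big(e_i+|f_i|1_{\{X_i<0\}}\big). \tag{3.15}$$

For $0<\eta\le1/8$, now let $m(p)=(w\min(p,w^{-2}))^\eta$. Use the admissible weights $g_k=m(2^k)1_{\{t_k\le n,\,2^k\le w^{-2}\}}$, and note that $\zeta_k\le C\xi_k$ whenever $g_k>0$. Since $m$ is nondecreasing and $0\le U_i\le1$,
$$\sum_im(p_i)(U_i-U_{i-1})\le m(p_n)\le C+C\eta\sum_kg_k .$$
If $t_{k+1}\le n$, then $\sum_{t_k<i\le t_{k+1}}b_i^2\ge c$ by (2.3). So (3.6) gives
$$\sum_im(p_i)b_i^21_{\{|z_{i-1}|\le L\}}\ge c\sum_kg_k-C-CL^{-8}\sum_kg_k\xi_k^8 .$$

By Lemma 1(d), $\int_Jm(p_i)b_i$ is at most $CwS_i^{1/2}$, and at most $Cwb_i(0)$ when $X_i<0$. By Lemmas 4 and 5, the last term of (3.15) is therefore $\prec w$ after it is weighted by $m(p_i)$, summed over $i$ and integrated over $J$. Take expectations and apply Lemma 8. Choosing $L$ large and then $\eta$ small, we obtain $E\int_J\sum_kg_k\le(\log n)^Cw$. Thus, for $t\le w$,
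$$E\,|\{x\in J:V_n(x)\le3t\}|\le(\log n)^Cw\max(t/w,w)^\eta .$$

On an overwhelming event, every assigned point with $w/2<|X_i|\le w$ has $S_i\ge w^2(\log n)^{-C}$. At most $C/w$ of these points have $S_i>w$. Summing (3.5) over $t$, the expected number of points in this shell is at most $(\log n)^Cw^{\eta-3}$.

Now sum over the dyadic shells between $n^{-1/3-\delta}$ and $n^{-1/4}$. For small $\delta$ the expected total is at most $n^{1-3\delta}$. By Corollary 1.1, almost surely only $O(n^{3/4}\log^2n)$ points lie farther out. Markov's inequality and the Borel-Cantelli lemma along powers of two complete the proof. □

Theorems 2 and 3 together give (1.1).

## 4 Discussion

With the exponential covariance, the natural procedure is reliable. It converges without a step size and without knowing the orientation of $f$. The price is a power of $n$. Its cumulative squared error exceeds $n^{1/5}$, while that of a well tuned Robbins-Monro scheme is logarithmic (Lai and Robbins (1979)). By Remark 1, an arbitrarily small exponential component in the covariance causes this loss, and a correct trend does not prevent it.

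The loss is hard to see in short experiments. Relative to $n^{-1/2}$ it is a factor between $n^{1/10}$ and $n^{1/6}$. Such a power changes by less than 30 percent over the range $50\le n\le200$ that Simon examined.

Several problems remain. Our $\delta$ is small and not explicit, and we have not shown that a single exponent exists. If it does, it lies strictly between $1/3$ and $2/5$. The proofs rest on the Markov structure of (2.1), so they do not cover several variables, differentiable covariances, or covariance parameters that are re-estimated as the data arrive. We have also not addressed Simon's conjecture for parametric regressions.
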